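# MLE phase transition for matching weakly correlated exchangeable Gaussian tensors of any order

Claude

*Autonomous unpublished manuscript*

Hu (2022) studies the recovery of a hidden permutation between two super-symmetric order-$m$ Gaussian tensors whose entry pairs are i.i.d. with correlation $\rho$. The main theorem there gives exact recovery when $\rho^2\ge C_0\log n/n^{m-1}$, for $m\le3$ and an unspecified $C_0$. The case $m>3$ is left as a conjecture.

Here we find the sharp threshold for every jointly Gaussian pair of tensors whose law is invariant under relabelling, provided that the largest canonical correlation tends to $0$. The order may grow arbitrarily with $n$, the symmetry type is arbitrary, and the entries may be dependent. Let $J_d$ be the information in the part of the data that is moved by permuting $d$ labels, as defined in Section 1. The threshold for exact recovery is
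$$\min_{\sqrt n\le d\le n}\ \frac{J_d}{d\,\big(\sqrt{\log d}+\sqrt{\log (n/d)}\big)^2}=1 .$$
A fixed factor above it, the MLE makes no error with high probability. A fixed factor below it, every estimator makes $\Omega(\sqrt n)$ errors. We also find the threshold for any prescribed order of magnitude of the number of errors.

In Hu's model the threshold is $\rho^2=2n\log n/\binom{n+m-1}{m}$ for every sequence $m=m(n)\ge2$. In general the minimum can occur at an intermediate scale $d=n^{\beta+o(1)}$. The two usual obstructions, transpositions and total entropy, then do not determine the threshold.

The closest earlier results concern orders one and two:

- For matrices, Ganassali (2020) found the exact recovery threshold $4\log n/n$. Wu et al. (2022) showed that partial recovery fails below it.
- Dai et al. (2019, 2023) treated node features. The function of $d$ in the denominator above appears in their 2023 analysis of that case.
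- Ahmad Yarandi and Ganassali (2026) and Huang et al. (2026) treated a matrix together with node features.

For higher orders, Yuan and Shang (2022) studied detection, rather than recovery, in uniform hypergraphs.

Our proofs replace the counting of edges by a character bound of Larsen and Shalev (2008) and a concavity property of $J_d$. The converse then reduces to a linear assignment problem by Gaussian comparison. We borrow from Wu et al. (2022) the idea of controlling the score of the truth once per set of moved labels. We borrow from Ding et al. (2023) the comparison of posterior masses near to and far from the truth. All thresholds are first order, and we make no claim about efficient algorithms.

## 1 Preliminaries

**Exchangeable Gaussian tensor model.** Permutations of $[n]$ act on tensors by $(P_\pi\mathcal A)_{\boldsymbol\omega}=\mathcal A_{\pi^{-1}\circ\boldsymbol\omega}$. Let each of $\mathcal A,\mathcal B'$ be a tensor, or a finite list of tensors, of any orders. Assume that $(\mathcal A,\mathcal B')$ is centered and jointly Gaussian with known covariance, and that
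$$(P_\pi\mathcal A,P_\pi\mathcal B')\overset{d}{=}(\mathcal A,\mathcal B')\quad\text{for all }\pi .$$
We observe $\mathcal A$ and $\mathcal B=P_{\pi^*}\mathcal B'$. The number of errors of a permutation-valued estimator $\tilde\pi$ is
$$\operatorname{dist}(\tilde\pi,\pi^*)=|\{i:\tilde\pi(i)\ne\pi^*(i)\}|.$$
Let $\rho_1\ge\rho_2\ge\cdots$ be the nonzero canonical correlations of $\mathcal A$ and $\mathcal B'$, and write $\rho_{\max}=\rho_1$.

Hu's model $pHCWM_{n,m}(\pi^*,\rho)$ is the super-symmetric case. There the pairs $(\mathcal A_{\boldsymbol\omega},\mathcal B'_{\boldsymbol\omega})$ with $\omega_1\le\dots\le\omega_m$ are i.i.d., with variances $1$ and correlation $\rho$. Hu's convention replaces $\pi^*$ by its inverse, which changes no distance.

**Theorem 1** (Canonical form and MLE)**.** *Suppose $\rho_{\max}<1$. There are a Euclidean space $V$ with an orthogonal action $\pi\mapsto P_\pi$, and linear statistics $X$ of $\mathcal A$ and $Y$ of $\mathcal B$, jointly sufficient for $\pi^*$, such that*
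$$X\sim N(0,\Sigma),\qquad Y=P_{\pi^*}X+Z,\qquad Z\sim N(0,I)\text{ independent of }X.\tag{1}$$
*The operator $\Sigma$ commutes with every $P_\pi$ and has eigenvalues $\rho_i^2/(1-\rho_i^2)$. The MLE is*
$$\hat\pi_{MLE}\in\arg\max_\pi\langle P_\pi X,Y\rangle .$$

*Proof of Theorem 1.* The covariances of $\mathcal A$ and $\mathcal B'$ commute with the action, so we may whiten each on its range. The cross-covariance $\mathbb E[\mathcal B'\mathcal A^{\top}]$ then intertwines the two actions. Write its polar decomposition as $OR$. The operator $R$ commutes with the action, and $O$ is an equivariant isometry on $V=\operatorname{range}R$.

Let $A_0$ be the projection of $\mathcal A$ onto $V$. Then $O^\top\mathcal B'=RA_0+(I-R^2)^{1/2}Z'$, with $Z'$ standard Gaussian and independent of $A_0$. The remaining components of $\mathcal A$ and $\mathcal B'$ are independent of each other and of $(A_0,Z')$. Their laws are invariant, so they carry no information about $\pi^*$.

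Take $X=(I-R^2)^{-1/2}RA_0$ and $Y=(I-R^2)^{-1/2}O^\top\mathcal B$. The formula for the MLE follows from $\|P_\pi X\|=\|X\|$. $\square$

**Information profile.** For $D\subset[n]$, let $\mathrm{Sym}(D)$ be the group of permutations that fix every label outside $D$, and let $\mathrm{Alt}(D)$ be its subgroup of even permutations. Define
$$Q_D=I-\frac1{|\mathrm{Alt}(D)|}\sum_{\pi\in \mathrm{Alt}(D)}P_\pi,\qquad J_d=\tfrac12\operatorname{tr}(\Sigma Q_D)\quad\text{for }|D|=d .$$
Thus $Q_D$ projects onto the orthogonal complement of the vectors fixed by $\mathrm{Alt}(D)$. When $\rho_{\max}\to0$, $J_d$ is asymptotic to the mutual information between $Q_DX$ and $Q_D(X+Z)$. Put
$$\psi(d)=\big(\sqrt{\log d}+\sqrt{\log(n/d)}\big)^2,\qquad T(k)=\min_{\max\{k,\sqrt n\}\le d\le n}\frac{J_d}{d\,\psi(d)} .$$
On $[\sqrt n,n]$, the function $\psi$ decreases from $2\log n$ to $\log n$.

All limits are as $n\to\infty$, and "w.h.p." means with probability tending to $1$. The norm of an operator is its spectral norm.

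## 2 Phase transition results

**Theorem 2** (Achievability and converse)**.** *Consider any sequence of exchangeable Gaussian tensor models with $\rho_{\max}\to0$. Fix $\varepsilon\in(0,1)$ and let $k=k(n)\in[1,n]$. In (b) and (c), let $\pi^*$ be uniformly distributed.*

*(a) If $T(k)\ge1+\varepsilon$, then $\operatorname{dist}(\hat\pi_{MLE},\pi^*)<k$ w.h.p. In particular, $T(1)\ge1+\varepsilon$ gives exact recovery.*

*(b) If $T(k)\le1-\varepsilon$, then every estimator satisfies $\operatorname{dist}(\tilde\pi,\pi^*)\ge c\max\{k,\sqrt n\}$ w.h.p. The constant $c>0$ depends only on $\varepsilon$.*

*(c) If $T(n)=J_n/(n\log n)\le1-\varepsilon$, then for each fixed $\alpha\in(0,1)$, every estimator matches fewer than $\alpha n$ labels correctly w.h.p.*

By Proposition 1 below, $T(\alpha n)=(1+o(1))T(n)$ for fixed $\alpha$. So the recoverable fraction of labels jumps from $0$ to $1$ at $J_n=n\log n$ in every such model. The same proposition gives $(1/2-o(1))T(n)\le T(1)\le T(n)$.

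*Proof of Theorem 2.* We work in the canonical form (1), where $\|\Sigma\|\to0$. Relabelling $Y$ by $(\pi^*)^{-1}$ shows that we may take $\pi^*=\mathrm{id}$ whenever we describe the likelihood relative to $\pi^*$. We use the following notation.

1. $D_\pi=\{i:\pi(i)\ne i\}$ and $d_\pi=|D_\pi|$. At most $n^d$ permutations have $d_\pi\le d$.
2. For even $\pi$, $Q_\pi=Q_{D_\pi}$. For odd $\pi$, $Q_\pi$ projects onto the orthogonal complement of the vectors fixed by $\mathrm{Sym}(D_\pi)$.
3. $K_\pi=\operatorname{tr}(\Sigma Q_\pi)$ and $\chi_\pi=\operatorname{tr}(\Sigma P_\pi Q_\pi)$.
4. $\delta_S(\pi)=\operatorname{tr}\big(S(I-P_\pi)\big)$, for a positive semidefinite $S$ that commutes with the action.

The projection $Q_\pi$ depends only on $D_\pi$ and the parity of $\pi$. It commutes with $P_\pi$ and $\Sigma$, and $P_\pi-I=(P_\pi-I)Q_\pi$. Hence $\delta_\Sigma(\pi)=K_\pi-\chi_\pi$. Proposition 2 gives a universal sequence $r_d\to0$ such that, with $d=d_\pi$,
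$$\begin{aligned}&K_\pi\ge2J_d,&&\chi_\pi\le r_dK_\pi&&\text{for all }\pi,\\&K_\pi=2J_d,&&|\chi_\pi|\le r_dK_\pi&&\text{for even }\pi.\end{aligned}\tag{2}$$

**Part (a).** We prove slightly more, for use in Corollary 1. Call a symmetric operator $W$ *admissible* if it commutes with $\Sigma$ and the action, $0\preceq W\preceq I$, and
$$\operatorname{tr}\big(\Sigma(I-W)Q_\pi\big)=o(K_\pi)\quad\text{uniformly over }d_\pi\ge\sqrt n .\tag{3}$$
We show that w.h.p.
$$\Delta_W(\pi):=\langle W(P_\pi-I)X,Y\rangle<0\quad\text{for all }\pi\text{ with }d_\pi\ge k.$$
The choice $W=I$ gives (a).

The operator $\Sigma(I-W)Q_\pi$ is positive semidefinite. So (3) implies that, for $\|G\|\le2$ and $d_\pi\ge\sqrt n$,
$$\operatorname{tr}(\Sigma WGQ_\pi)=\operatorname{tr}(\Sigma GQ_\pi)+o(K_\pi).\tag{4}$$

*Permutations with $d=d_\pi\ge\max\{k,\sqrt n\}$.* Drop the subscript from $Q_\pi,K_\pi,\chi_\pi$. By (2), $K/2\ge(1+\varepsilon)d\psi(d)$. Write $\Delta_W(\pi)=S_1-S_0$, where
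$$S_0=\langle WQX,Y\rangle,\qquad S_1=\langle WP_\pi QX,Y\rangle .$$
Let $u_0=\sqrt{\log d/\psi(d)}\in[1/2,1]$. Then
$$(1-u_0)^2\psi(d)=\log(n/d),\qquad\big(u_0^2+(1-u_0)^2\big)\psi(d)=\log n .$$
Set $\zeta=\varepsilon/20$ and $u=\max\{1/2,u_0-\zeta\}$.

On the event $S_1\ge S_0\ge uK$ we have $u(S_1-S_0)+(2u-1)(S_0-uK)\ge0$. Apply Markov's inequality and Proposition 4(i) with $G=W(uP_\pi-(1-u)I)Q$, which has norm at most $1$. Using (4), $W^2\preceq I$ and then (2), we get
$$\begin{aligned}\log\mathbb P(S_1\ge S_0\ge uK)&\le-(2u-1)uK+u\chi-(1-u)K\\&\qquad+\tfrac12\big(u^2+(1-u)^2\big)K-u(1-u)\chi+o(K)\\&=-\tfrac12\big(u^2+(1-u)^2\big)K+u^2\chi+o(K)\\&\le-(1+\varepsilon/2)\,d\log n .\end{aligned}\tag{5}$$
The last step uses $u^2+(1-u)^2\ge(1-4\zeta)\big(u_0^2+(1-u_0)^2\big)$. These probabilities sum to $o(1)$ over all the permutations considered.

If $u=1/2$, the condition $S_0\ge uK$ was not used, so (5) already bounds $\mathbb P(\Delta_W(\pi)\ge0)$. Otherwise $(1-u)^2\ge(1-u_0)^2+\zeta^2$. Proposition 4(i) with $G=-(1-u)WQ$ then gives
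$$\log\mathbb P(S_0<uK)\le-\tfrac12\big((1-u)^2-o(1)\big)K\le-d\log(n/d)-\tfrac12\zeta^2d\log n .$$
This event depends only on $D_\pi$ and the parity of $\pi$, for which there are at most $2(en/d)^d$ choices. The total contribution is at most $\sum_{d\ge\sqrt n}2(en^{-\zeta^2/2})^d=o(1)$.

*Permutations with $2\le d=d_\pi<\sqrt n$.* These matter only if $k<\sqrt n$, and then $T(k)=T(1)$. Let $h=\lceil\sqrt n/d\rceil$, and let $\pi'$ be a product of $h$ conjugates of $\pi$ with disjoint supports. Then $d_{\pi'}=hd\in[\sqrt n,2\sqrt n]$, so $\psi(hd)=(2-o(1))\log n$. Proposition 3, (4) and (2) give
$$\delta_{\Sigma W}(\pi)\ge\frac{\delta_{\Sigma W}(\pi')}h\ge(1-o(1))\frac{2J_{hd}}h\ge(4-o(1))(1+\varepsilon)\,d\log n .$$

For $G=W(P_\pi-I)/2$ we have $\operatorname{tr}(\Sigma G)=-\delta_{\Sigma W}(\pi)/2$ and $\operatorname{tr}(\Sigma G^\top G)\le\delta_{\Sigma W}(\pi)/2$. Proposition 4(i) yields
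$$\mathbb P(\Delta_W(\pi)\ge0)\le\exp\big(-(1-o(1))\delta_{\Sigma W}(\pi)/4\big)\le n^{-(1+\varepsilon/2)d}.$$
These probabilities also sum to $o(1)$, which proves (a).

**Preparation for (b) and (c).** Reveal the parity of $\pi^*$ to the estimator. If $\pi^*$ is odd, relabel $Y$ by a fixed transposition. It therefore suffices to treat $\pi^*$ uniform on $\mathrm{Alt}([n])$, and all sums and maxima below run over even permutations.

Let $\mu$ be the posterior. When $\pi^*=\mathrm{id}$, we have $\mu(\pi)\propto e^{\Delta(\pi)}$, where
$$\Delta(\pi)=-\tfrac12\|(P_\pi-I)X\|^2+\xi_\pi,\qquad\xi_\pi=\langle(P_\pi-I)X,Z\rangle .$$
In particular,
$$\mathbb E\,e^{\Delta(\pi)}=1.\tag{6}$$

**Part (b).** We may assume $k\ge\sqrt n$.

*Step 1: choice of scale.* Give the estimator an additional independent observation of the form (1). It consists of $n$ copies of the natural action on $\mathbb R^n$, with covariance $(\varepsilon\log n/n)I$. This preserves $\|\Sigma\|\to0$ and adds $\varepsilon(d-1)(\log n)/2$ to $J_d$ for $d\ge3$. In the enlarged model,
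$$t:=T(k)\in[\varepsilon/5,\,1-\varepsilon/2].$$

Let $d$ attain the minimum, so that $J_d=td\psi(d)$. Put
$$d'=\min\{2d,n\},\qquad\kappa=2J_{d'}/d',\qquad L=d\log n .$$
Minimality of $d$ gives $\kappa\ge2t\psi(d')=(2-o(1))t\psi(d)$. Proposition 1 gives $\kappa\le(2+o(1))J_d/d$. Hence
$$\kappa=(2+o(1))\,t\,\psi(d).\tag{7}$$

*Step 2: distances.* Let $\sigma$ be even with $d_\sigma\le d'$. Then $\delta_\Sigma(\sigma)\le4J_{d'}=O(L)$, and
$$\delta_\Sigma(\sigma)\ge\kappa d_\sigma-o(L).$$
For $d_\sigma\ge\sqrt d$, this lower bound follows from (2) and Proposition 1. For $d_\sigma<\sqrt d$, it holds because $\kappa d_\sigma=o(L)$.

There are at most $e^{2L}$ such $\sigma$. By Proposition 4(ii) with $s=3L$, w.h.p. they all satisfy
$$\|(P_\sigma-I)X\|^2=2\delta_\Sigma(\sigma)+o(L).\tag{8}$$
In the next step we condition on such an $X$.

*Step 3: comparison with linear assignment.* Let $\mathcal T_d$ be the set of even permutations with $d_\pi=d$. For $\pi,\sigma\in\mathcal T_d$ we have $\operatorname{dist}(\pi,\sigma)\le d'$. So there is a deterministic $v=o(L)$, $v\ge0$, such that
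$$\mathbb E\big[(\xi_\pi-\xi_\sigma)^2\mid X\big]=\|(P_{\sigma^{-1}\pi}-I)X\|^2\ge2\kappa\operatorname{dist}(\pi,\sigma)-2v .$$

Let $(g_{ij})$ and $(g_\pi)$ be independent standard Gaussians, and set
$$H_\pi=\sqrt\kappa\sum_i(g_{i\pi(i)}-g_{ii}).$$
Then $\mathbb E(H_\pi-H_\sigma)^2=2\kappa\operatorname{dist}(\pi,\sigma)$. Thus the increments of $\xi_\pi+\sqrt v\,g_\pi$ have variances at least those of $H_\pi$.

The Sudakov–Fernique inequality states that, of two centered Gaussian vectors, one whose increments all have at least as large variance has at least as large an expected maximum (Adler and Taylor, 2007, Chapter 2). Combining it with $\log|\mathcal T_d|\le L$, Proposition 5 and (7), we obtain
$$\mathbb E\Big[\max_{\mathcal T_d}\xi_\pi\Bigm|X\Big]\ge\sqrt\kappa\,d\big(\sqrt{2\psi(d)}-C\big)-\sqrt{2vL}=2\sqrt t\,d\psi(d)-o(L).$$

Each $\xi_\pi$ has conditional variance $O(L)$. By Gaussian concentration, the maximum is within $o(L)$ of its mean w.h.p. Also, (2) and (8) give $\frac12\|(P_\pi-I)X\|^2=2td\psi(d)+o(L)$ on $\mathcal T_d$. Hence, w.h.p.,
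$$\max_\pi\Delta(\pi)\ge2(\sqrt t-t)\,d\psi(d)-o(L)\ge bL,\tag{9}$$
where $b>0$ is the minimum of $\sqrt x-x$ over $x\in[\varepsilon/5,1-\varepsilon/2]$.

*Step 4: arbitrary estimators.* Let $c=b/6$, and write $\mathrm{Ball}(\pi,r)$ for the ball of radius $r$ in the distance $\operatorname{dist}$. By (6) and Markov's inequality, w.h.p.
$$\sum_{d_\pi\le2cd}e^{\Delta(\pi)}\le e^{3cL}.$$
Together with (9), this gives $\mu(\mathrm{Ball}(\pi^*,2cd))\le e^{-bL/2}$ w.h.p.

If $\operatorname{dist}(\tilde\pi,\pi^*)\le cd$, then $\mathrm{Ball}(\tilde\pi,cd)\subset\mathrm{Ball}(\pi^*,2cd)$. Therefore
$$\mathbb P\big(\operatorname{dist}(\tilde\pi,\pi^*)\le cd\big)\le o(1)+\mathbb P\Big(\pi^*\in\mathrm{Ball}(\tilde\pi,cd),\ \mu(\mathrm{Ball}(\tilde\pi,cd))\le e^{-bL/2}\Big).$$
Given the data, $\pi^*$ has law $\mu$, so the last probability is at most $e^{-bL/2}$. Since $d\ge k$, this proves (b).

**Part (c).** Put $L=n\log n$. The component of $V$ fixed by $\mathrm{Alt}([n])$ carries no information about an even $\pi^*$, so we discard it. This changes no $J_d$, and now $\operatorname{tr}\Sigma=2J_n\le2(1-\varepsilon)L$.

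Let $\ell_\pi=\exp(\langle P_\pi X,Y\rangle-\|X\|^2/2)$, so that $\mu(\pi)\propto\ell_\pi$. The average of the $\ell_\pi$ is the density of $(X,Y)$ with respect to the law under which $Y$ is standard Gaussian and independent of $X$. Under the true law, this density is below $e^{-n}$ with probability at most $e^{-n}$. Hence, w.h.p.,
$$\sum_\pi\ell_\pi\ge e^{L-o(L)}.\tag{10}$$

Now take $\pi^*=\mathrm{id}$. Use Proposition 4(ii) with $s=n$, the Gaussian tail bound for $\langle(I-Q_D)X,Z\rangle$ given $X$, and a union bound over the $2^n$ sets $D$. We get, w.h.p.,
$$\|X\|^2=2J_n+o(L),\qquad\langle(I-Q_D)X,Y\rangle=2(J_n-J_{|D|})+o(L)\quad\text{for all }D.$$
Consequently,
$$\log\ell_\pi=J_n-2J_{d_\pi}+\langle P_\pi Q_\pi X,Y\rangle+o(L).$$

For $d_\pi=d\ge\sqrt n$, Proposition 4(i) and (2) give $\mathbb E\exp\langle P_\pi Q_\pi X,Y\rangle\le e^{J_d+o(L)}$. Apply Markov's inequality and then Proposition 1. W.h.p., for all $\sqrt n\le d\le(1-\alpha)n$,
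$$\log\sum_{d_\pi=d}\ell_\pi\le J_n-J_d+d\log n+o(L)\le\Big(1-\frac dn\Big)J_n+\frac dnL+o(L)\le(1-\varepsilon\alpha)L+o(L).$$
By (6), w.h.p. the permutations with $d_\pi<\sqrt n$ contribute at most $\ell_{\mathrm{id}}\,e^{o(L)}\le e^{(1-\varepsilon)L+o(L)}$.

Comparing with (10), w.h.p. the permutations that agree with $\pi^*$ on at least $\alpha n$ labels have total posterior mass at most $e^{-\varepsilon\alpha L/2}$.

On this event, suppose that $\tilde\pi$ agrees with $\pi^*$ on a set $F$ with $|F|\ge\alpha n$. Then the set $\{\pi:\pi=\tilde\pi\text{ on }F\}$ contains $\pi^*$ and has posterior mass at most $e^{-\varepsilon\alpha L/2}$. For each fixed $F$, this has probability at most $e^{-\varepsilon\alpha L/2}$, as in Step 4. A union bound over the $2^n$ sets $F$ proves (c). $\square$

We now evaluate the threshold for tensors with independent entries. The objective in Hu (2022) is the full inner product over $[n]^m$. It counts each distinct entry once per ordering of its index, whereas the likelihood counts it once. The next result covers both estimators.

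**Corollary 1** (Independent entries, arbitrary order)**.** *Let $m=m(n)\ge2$ be any sequence, let $(\mathcal A,\mathcal B)\sim pHCWM_{n,m}(\pi^*,\rho)$, and let $N=\binom{n+m-1}m$. Fix $\varepsilon\in(0,1)$.*

*(i) If $\rho^2\ge(2+\varepsilon)n\log n/N$, then $\hat\pi_{MLE}=\pi^*$ w.h.p.*

*(ii) If $\rho^2\le(2-\varepsilon)n\log n/N$ and $\pi^*$ is uniform, then every estimator matches only $o(n)$ labels correctly w.h.p.*

*(iii) If $m=o(\sqrt n)$, the threshold is $(1+o(1))\,2\,m!\log n/n^{m-1}$, and (i) also holds for the maximizer of the full inner product.*

*Statements (i) and (ii) also hold for tensors with no symmetry, with $N=n^m$. For $2\le m\le n-2$, they hold for alternating tensors and for weighted $m$-uniform hypergraphs, with $N=\binom nm$. In each case the $N$ free entry pairs are i.i.d. with correlation $\rho$.*

*Proof of Corollary 1.* Here $V=\mathbb R^N$, the $P_\pi$ are signed permutation matrices, and $\Sigma=\gamma I$ with $\gamma=\rho^2/(1-\rho^2)$. Write $X=\sqrt\gamma A$. For $\pi^*=\mathrm{id}$,
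$$\Delta_W(\pi)/\sqrt\gamma=-\sqrt\gamma\,\langle W(I-P_\pi)A,A\rangle+\langle W(P_\pi-I)A,Z\rangle$$
is nonincreasing in $\gamma$. So in (i) and (iii) we may assume equality in the condition on $\rho^2$. Since $N\ge\binom n2$, we then have $\gamma\sim\rho^2\to0$ in all cases.

Let $|D|=d\ge\sqrt n$, and let $\varphi_d$ be the fraction of indices not fixed by $\mathrm{Alt}(D)$. For $d\ge5$, every nontrivial orbit of $\mathrm{Alt}(D)$ has at least $d$ elements. Each orbit contributes at most one dimension to the space of fixed vectors. Hence
$$\operatorname{tr}Q_D\ge(1-1/d)\varphi_dN.\tag{11}$$

We bound $\varphi_d$ for each type of index.

- For ordered tuples, $\varphi_d=1-(1-d/n)^m$.
- For subsets, take complements if needed so that $m\le n/2$. A fixed subset avoids $D$ or contains it, so $\varphi_d\ge1-(1-d/n)^m-2^{-d}$.
- For multisets, the fraction that meet $D$ is $1-\prod_{i=0}^{m-1}\big(1-\frac d{n+i}\big)$. Given the multiplicities outside $D$, such a multiset can be completed in at least $d$ ways, and at most one completion is constant on $D$. So $\varphi_d$ is at least $1-1/d$ times this fraction.

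In every case, uniformly in $m$ and in $d\ge\sqrt n$,
$$\operatorname{tr}Q_D\ge(1-o(1))\,N\,\frac dn\Big(2-\frac dn\Big).$$
Treating $d\le n/\log n$ and $d>n/\log n$ separately shows that $\psi(d)\le(1+o(1))(2-d/n)\log n$. Therefore
$$(1-o(1))\frac{\gamma N}{2n\log n}\le T(1)\le T(n)\le\frac{\gamma N}{2n\log n}.$$
Theorem 2 now gives (i) and (ii).

For (iii), note that $N\sim n^m/m!$. The full inner product corresponds to the diagonal operator $W$ whose entry at a multiset is its number of orderings divided by $m!$. It remains to check (3).

The diagonal entries of $Q_\pi$ lie in $[0,1]$ and vanish at multisets that avoid $D_\pi$. The entries of $W$ equal $1$ at multisets without repeated labels. Let $N_j$ be the number of multisets of size $j$, with $N_j=0$ for $j<0$, so that $N_{m-j}\le(m/n)^jN$. Counting the multisets that meet $D_\pi$ and have a repeated label gives, with $d=d_\pi$,
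$$\operatorname{tr}\big((I-W)Q_\pi\big)\le\min\{nN_{m-2},\ dN_{m-2}+dnN_{m-3}\}\le\frac{2m^2}n\min\Big\{1,\frac{dm}n\Big\}N .$$
By (11), $\operatorname{tr}Q_\pi\ge(1-1/d)^2(1-e^{-dm/(2n)})N$. The ratio of the two traces is $O(m^2/n)=o(1)$, so $W$ is admissible. $\square$

**Corollary 2** (Mixed orders)**.** *Fix $m\ge2$. Suppose that the data consist of independent layers sharing the same $\pi^*$:*

- *$p=p(n)$ features per label, with i.i.d. entry pairs of correlation $\eta_1$;*
- *for each $2\le j\le m$, a pair from $pHCWM_{n,j}(\pi^*,\eta_j)$.*

*Assume $\max_j\eta_j\to0$. Put $E_1=np\eta_1^2/2$, and $E_j=n^j\eta_j^2/(2\,j!)$ for $j\ge2$. Then Theorem 2 applies with*
$$T(1)=\frac{1+o(1)}{n\log n}\,\min\Big\{\sum_jE_j,\ \frac12\sum_jjE_j\Big\}.$$

*Proof of Corollary 2.* The profile $J_d$ is additive over independent layers. In each layer, $\operatorname{tr}Q_D$ is at most the number of indices that meet $D$. Together with (11), this gives, uniformly for $d\ge\sqrt n$,
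$$J_d=(1+o(1))\sum_jE_j\big(1-(1-d/n)^j\big).$$
For $d\le n/\log n$, we have $J_d/d\sim\sum_jjE_j/n$, and the largest value of $\psi(d)$ is $(2-o(1))\log n$. For $d>n/\log n$, we have $\psi(d)\sim\log n$, and $J_d/d$ is asymptotically smallest at $d=n$. $\square$

For $m=2$ the threshold is $p\eta_1^2+n\eta_2^2=4\log n$, the known threshold for attributed graphs. For $m\ge3$, either term of the minimum can be the smaller one.

**Example** (An intermediate scale decides the threshold)**.** Fix $x>0$ and $\beta\in(1/2,1)$. Take $n$ features per label with squared correlation $2x\log n/n$. Add an independent order-$n$ tensor with no symmetry and squared correlation $2n^{\beta-n}\log n$. The same counts give
$$J_d=(1+o(1))(xd+n^\beta)\log n\quad\text{for }d\ge\sqrt n.$$
The ratio $J_d/(d\psi(d))$ diverges for $d\le n^\beta/\log n$. For larger $d$,
$$\psi(d)\le\big(1+2\sqrt{\beta(1-\beta)}+o(1)\big)\log n,$$
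with asymptotic equality at $d=\lceil n^\beta\log n\rceil$, where $n^\beta/d\to0$. Hence
$$T(1)\to\frac{x}{1+2\sqrt{\beta(1-\beta)}}.$$
For $1<x<1+2\sqrt{\beta(1-\beta)}$, the ratios at both endpoints $d=\lceil\sqrt n\rceil$ and $d=n$ exceed $1$, yet exact recovery is impossible.

## 3 Useful propositions

The first three propositions hold for every orthogonal action of the symmetric group.

**Proposition 1** (Concavity of the information profile)**.** *For $3\le d\le d'\le n$,*
$$\frac{d-2}{d'-2}\,J_{d'}\le J_d\le J_{d'} .$$

*Proof of Proposition 1.* The eigenspaces of $\Sigma$ are invariant under the action, so it suffices to treat $\Sigma=I$. For $3\le i\le n$, let $U_i$ be the range of $I-P_{(1\,2\,i)}$. It is the orthogonal complement of the vectors fixed by this $3$-cycle.

The cycles $(1\,2\,i)$ with $3\le i\le d$ generate $\mathrm{Alt}([d])$. Hence $2J_d=\dim(U_3+\dots+U_d)$, and $J_2=0$. Permutations of $\{3,\dots,n\}$ permute the spaces $U_i$, so for $2\le d<n$,
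$$2(J_{d+1}-J_d)=\dim U_n-\dim\big(U_n\cap(U_3+\dots+U_d)\big).$$
These increments are nonnegative and nonincreasing in $d$, which gives both inequalities. $\square$

**Proposition 2** (Traces on the moved subspace)**.** *There is a universal sequence $r_d\to0$ for which (2) holds.*

*Proof of Proposition 2.* We use the following theorem of Larsen and Shalev (2008). For every $\epsilon>0$ and all sufficiently large $d$, every irreducible character $\chi$ of the symmetric group on $d$ points satisfies
$$|\chi(\pi)|\le\chi(\mathrm{id})^{1/2+\epsilon}$$
at every $\pi$ without fixed points.

For $d\ge5$, every irreducible character other than the trivial and sign characters has degree at least $d-1$. For these characters, therefore, $|\chi(\pi)|\le r_d\,\chi(\mathrm{id})$ with $r_d\to0$.

Let $D=D_\pi$. Since $\mathrm{Alt}(D)$ is normal in $\mathrm{Sym}(D)$, the range of $Q_D$ is invariant under $\mathrm{Sym}(D)$. It contains neither the trivial nor the sign representation. Split it into eigenspaces of $\Sigma$, and then into irreducible representations of $\mathrm{Sym}(D)$. As $\pi$ has no fixed point in $D$,
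$$|\operatorname{tr}(\Sigma P_\pi Q_D)|\le r_d\operatorname{tr}(\Sigma Q_D)=2r_dJ_d .$$
This proves (2) for even $\pi$.

For odd $\pi$, the difference $Q_\pi-Q_D$ projects onto the subspace on which $\mathrm{Sym}(D)$ acts by the sign. There $P_\pi=-I$. Adding this subspace can only increase $K_\pi$ and decrease $\chi_\pi$. $\square$

**Proposition 3** (Subadditivity)**.** *Let $S\succeq0$ commute with the action. If $\pi$ and $\sigma$ have disjoint supports, then $\delta_S(\pi\sigma)\le\delta_S(\pi)+\delta_S(\sigma)$.*

*Proof of Proposition 3.* The function $\delta_S$ is constant on conjugacy classes, and the four permutations $\pi^{\pm1}\sigma^{\pm1}$ have the same cycle type. Put $M_\pi=(P_\pi+P_\pi^\top)/2$. Then $\delta_S(\pi\sigma)=\operatorname{tr}\big(S(I-M_\pi M_\sigma)\big)$, and so
$$\delta_S(\pi)+\delta_S(\sigma)-\delta_S(\pi\sigma)=\operatorname{tr}\big(S(I-M_\pi)(I-M_\sigma)\big).$$
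The three factors on the right are positive semidefinite and commute, so the trace is nonnegative. $\square$

**Proposition 4** (Gaussian quadratic forms)**.** *Let $X\sim N(0,\Sigma)$ and $Z\sim N(0,I)$ be independent.*

*(i) If $G$ commutes with $\Sigma$, $\|G\|\le1$ and $\|\Sigma\|\le1/6$, then*
$$\log\mathbb E\exp\langle GX,X+Z\rangle\le\operatorname{tr}(\Sigma G)+\tfrac12(1+9\|\Sigma\|)\operatorname{tr}(\Sigma G^\top G).$$

*(ii) If $\|G\|\le2$, $\nu=\operatorname{tr}(\Sigma G^\top G)$ and $s>0$, then with probability at least $1-2e^{-s}$,*
$$\big|\|GX\|^2-\nu\big|\le4\sqrt{\|\Sigma\|\nu s}+8\|\Sigma\|s .$$

*Proof of Proposition 4.* For (i), let $H=G+G^\top+G^\top G$. It commutes with $\Sigma$, and $\|\Sigma H\|\le1/2$. Integrating over $Z$ and then over $X$ shows that the expectation equals $\det(I-\Sigma H)^{-1/2}$.

Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the logarithm is at most $\frac12\operatorname{tr}(\Sigma H)+\frac12\|\Sigma H\|_F^2$. Finally,
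$$\|\Sigma H\|_F^2\le9\|G\Sigma\|_F^2\le9\|\Sigma\|\operatorname{tr}(\Sigma G^\top G).$$

For (ii), $\|GX\|^2$ has the law of $\sum_ia_ig_i^2$, where the $g_i$ are independent standard Gaussians, $0\le a_i\le4\|\Sigma\|$ and $\sum_ia_i=\nu$. Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>2\|a\|_2\sqrt s+2\|a\|_\infty s\Big)\le2e^{-s}.$$
The claim follows from $\|a\|_2^2\le4\|\Sigma\|\nu$. $\square$

**Proposition 5** (Linear assignment with $d$ moved labels)**.** *Let $(g_{ij})_{i,j\in[n]}$ be independent standard Gaussians. For $4\le d\le n$, let $\mathcal T_d$ be the set of even permutations that move exactly $d$ labels. For a universal constant $C$,*
$$\mathbb E\max_{\pi\in\mathcal T_d}\sum_i(g_{i\pi(i)}-g_{ii})\ge d\big(\sqrt{2\psi(d)}-C\big).$$

*Proof of Proposition 5.* The constant $C$ may change from line to line. The expected maximum $a_j$ of $j$ independent standard Gaussians satisfies $a_j\ge\sqrt{2\log j}-C$.

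Choose $d$ disjoint blocks of $\lfloor n/d\rfloor$ labels. From each block take the label with the smallest $g_{ii}$, and call the resulting set $D$. It is independent of the off-diagonal entries, and
$$-\mathbb E\sum_{i\in D}g_{ii}=d\,a_{\lfloor n/d\rfloor}\ge d\big(\sqrt{2\log(n/d)}-C\big).$$

On a given set of $s\ge2$ labels, build a cycle greedily. Start at the smallest label, repeatedly move from the current label $i$ to the unvisited label $j$ with the largest $g_{ij}$, and finally return to the start. Each step uses a new row, and the closing entry has mean zero. So the expected weight of the cycle is
$$\sum_{j=1}^{s-1}a_j\ge s\big(\sqrt{2\log s}-C\big).$$
Here we used $\sqrt{\log j}\ge\sqrt{\log s}-\sqrt{\log(s/j)}$ and $\sum_{j\le s}\sqrt{\log(s/j)}=O(s)$.

If $d$ is odd, build one cycle on $D$. If $d$ is even, split $D$ into its first and second halves and build one cycle on each. In both cases the permutation lies in $\mathcal T_d$, and its expected off-diagonal weight is at least $d(\sqrt{2\log d}-C)$. Adding the two contributions proves the claim. $\square$

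## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry.* Springer.

Ahmad Yarandi, M. H. and Ganassali, L. (2026). Sharp statistical thresholds for attributed Gaussian graph matching. *arXiv:2603.23305.*

Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. *Proceedings of AISTATS.*

Dai, O. E., Cullina, D. and Kiyavash, N. (2023). Gaussian database alignment and Gaussian planted matching. *arXiv preprint.*

Ding, J., Wu, Y., Xu, J. and Yang, D. (2023). The planted matching problem: sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 187.

Ganassali, L. (2020). Sharp threshold for alignment of graph databases with Gaussian weights. *arXiv:2010.16295.*

Hu, J. (2022). MLE phase transition of Gaussian tensor matching. Note dated May 10, 2022.

Huang, D., Tian, C. and Yang, P. (2026). Attributed network alignment: statistical limits and efficient algorithm. *arXiv:2604.04365.*

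Larsen, M. and Shalev, A. (2008). Characters of symmetric groups: sharp bounds and applications. *Inventiones Mathematicae*, 174:645–687.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338.

Wu, Y., Xu, J. and Yu, S. H. (2022). Settling the sharp reconstruction thresholds of random graph matching. *IEEE Transactions on Information Theory*, 68. *arXiv:2102.00082.*

Yuan, M. and Shang, Z. (2022). Statistical limits for testing correlation of hypergraphs. *arXiv preprint.*
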